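\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\V}{\mathrm V}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\STGP}{\mathcal{STGP}}

\title{Posterior Consistency for Scalar-on-Image Regression via a Single Residual Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the posterior consistency theorem of Kang, Reich and Staicu for scalar-on-image regression with a soft-thresholded Gaussian process prior. The theorem takes the error variance as known, so any wrong coefficient function produces too many large residuals. Counting them gives one test against all alternatives, and no covering numbers, local tests or smooth extensions are needed. The upper bound on the number of pixels also becomes unnecessary. We make explicit two hypotheses on which the original argument relies, and show by counterexamples that the theorem is false without either. We also show that the companion claim of exact sign consistency is false, and prove a replacement.
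\end{abstract}

\section{Introduction}

In scalar-on-image regression, one outcome per subject is explained by an entire image. Asymptotic theory for this model faces three obstacles: 1) there can be many more pixels than subjects, 2) the likelihood sees the coefficient function only at the pixels, whereas the loss is an integral over the domain, and 3) the coefficient function has kinks at the edge of its support.

Frequentist methods regularize the problem by a roughness penalty \citep{RO} or by total variation \citep{WZ}. On the Bayesian side, \citet{GHC} combined an Ising prior with a Gaussian Markov random field. \citet{KRS}, henceforth KRS, obtained sparsity and continuity together by soft-thresholding a Gaussian process. Their main result, their Theorem~2, is consistency of the posterior in $L^1$. Its proof takes ten lemmas and follows \citet{CGR} and \citet{GR}. It extends the true coefficient to a smooth latent function, builds a sieve of piecewise smooth functions, bounds the metric entropy and the prior tail of the sieve, and combines tests over a net. \citet{RL} later obtained contraction rates for vector-valued images under different assumptions on the predictors. The general alternative to entropy bounds, due to \citet{Walker}, also requires a covering of the parameter space.

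We show that nothing needs to be covered. Form the standardized residuals from the true coefficient $\beta_0$. Under $\beta_0$ they are standard normal. Under another coefficient they are standard normal plus an independent shift, and every nonzero shift raises the chance of falling outside $[-1,1]$. The number of residuals outside this interval is therefore a binomial statistic that detects all alternatives at once. The full proof consists of the few lines of Section~\ref{s:support} together with Appendix~1.

The ingredients have precedents. Deriving consistency from a test and prior positivity is the method of \citet{Schwartz}, and discarding a set of exponentially small prior mass is due to \citet{Barron}; see \citet{CR} for a review. The detection of arbitrary alternatives through inflated residuals is known in high-dimensional testing: \citet[Theorem~4.2]{ITV} use the sum of squares, and \citet{NvdG} use a related statistic for confidence sets. Our contribution is to see that a bounded version of this statistic replaces the whole entropy argument of KRS.

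Read literally, the theorem of KRS is false, so no proof can keep its hypotheses verbatim. We prove its full conclusion after two amendments. The prior must support $\beta_0$, which smoothness of the kernel does not ensure, and a small-ball constant must not depend on the size of the coefficients. The original argument relies on both, and Proposition~\ref{prop} shows that neither can be omitted. For Gaussian images and squared exponential or Mat\'ern kernels, both hold automatically. Our remarks on KRS refer throughout to the arXiv version of April 2016.

\section{Model}

\subsection{Scalar-on-image regression}

Let $\cB\subset\mathbb R^d$ be a compact region, meaning the closure of a non-empty bounded connected open set. The pixel locations $s_1,\ldots,s_{p_n}\in\cB$ are non-random and may change with $n$. Subject $i$ has fixed covariates $W_i$, a random image $X_i=(X_{i,1},\ldots,X_{i,p_n})$ and a response
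\begin{equation}\label{eq:model}
Y_i=W_i^{\mathrm T}\alpha_0+p_n^{-1/2}\sum_{j=1}^{p_n}\beta(s_j)X_{i,j}+\sigma_0\xi_i,\qquad i=1,\ldots,n.
\end{equation}
The $\xi_i$ are standard normal, independent of each other and of the images. As in the theorem of KRS, $\alpha_0$ and $\sigma_0>0$ are known. We write $D_n$ for the data, and $P^n_\beta$ and $E_\beta$ for their law and expectation.

\subsection{Soft-thresholded Gaussian Processes}

For $\lambda>0$ let $g_\lambda(x)=\sgn(x)\max(|x|-\lambda,0)$. This function is continuous and piecewise linear with slopes $0$ and $1$, so
\begin{equation}\label{eq:lip}
|g_\lambda(x)-g_\lambda(y)|\le|x-y|.
\end{equation}
Let $\tilde\beta$ be a centered stationary Gaussian process with covariance $\kappa(s-t)$. The prior $\Pi=\STGP(\lambda,\kappa)$ is the law of $\beta=g_\lambda(\tilde\beta)$. The threshold $\lambda$ is fixed and arbitrary.

\section{Theoretical Properties}

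After fixing the notation and conditions, we show that the prior supports every continuous function (Theorem~\ref{thm:support}). We then bound the marginal likelihood from below (Lemma~\ref{lem:denom}), compare the pixel norm with the $L^1$ norm (Lemma~\ref{lem:disc}) and construct the test (Lemma~\ref{lem:test}). These give posterior consistency (Theorem~\ref{thm:main}). The remaining results concern the role of the hypotheses (Proposition~\ref{prop}) and the recovery of signs (Theorem~\ref{thm:sign}); the main proof does not use them.

\subsection{Notations and Definitions}

Let $\V$ be Lebesgue measure, let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ be the $L^1$ and supremum norms on $\cB$, and put $\|f\|_{1,n}=p_n^{-1}\sum_j|f(s_j)|$. Let $\rho$ be the least integer strictly greater than $d/2$, and let $\cC^\rho(A)$ consist of the restrictions to $A$ of $\rho$ times continuously differentiable functions. Open sets and boundaries are taken relative to $\cB$.

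\begin{definition}
For a function $\beta$ on $\cB$ let $\cR_k=\{s:\sgn\,\beta(s)=k\}$, $k=-1,0,1$. The class $\Theta$ consists of the continuous $\beta$ such that $\cR_1$ and $\cR_{-1}$ are non-empty and have disjoint closures, $\beta\in\cC^\rho(\overline\cR_1\cup\overline\cR_{-1})$, and $\cR_0\setminus(\partial\cR_1\cup\partial\cR_{-1})$ is non-empty.
\end{definition}

Define the residuals and shifts
\[
e_i=\frac1{\sigma_0}\Big\{Y_i-W_i^{\mathrm T}\alpha_0-p_n^{-1/2}\sum_j\beta_0(s_j)X_{i,j}\Big\},\qquad
u_i(\beta)=\frac{p_n^{-1/2}}{\sigma_0}\sum_j(\beta-\beta_0)(s_j)X_{i,j}.
\]
Under $P^n_\beta$ we have $e_i=u_i(\beta)+\xi_i$. The likelihood ratio $dP^n_\beta/dP^n_{\beta_0}$ and the posterior are
\begin{equation}\label{eq:post}
L_n(\beta)=\exp\sum_{i=1}^n\Big\{e_iu_i(\beta)-\tfrac12u_i(\beta)^2\Big\},\qquad
\Pi(A\mid D_n)=\frac{\int_AL_n\,d\Pi}{\int L_n\,d\Pi}.
\end{equation}

\subsection{Conditions for Theoretical Results}

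Conditions 1--5 are those of KRS, with the same numbering and with one change in (4.3).

\begin{condition}\label{c:p}
For some $M_0,M_1>0$ and $d/(2\rho)<\upsilon_0<1$, we have $M_0n^d\le p_n\le M_1n^{2\rho\upsilon_0}$ for all large $n$.
\end{condition}

\begin{condition}\label{c:beta}
The true coefficient $\beta_0$ belongs to $\Theta$.
\end{condition}

\begin{condition}\label{c:loc}
There is $K>0$ such that, for all large $n$, $\cB$ is partitioned into measurable cells $\cB_j\ni s_j$, each of diameter at most $(Kp_n)^{-1/d}$ in the maximum norm. In particular $\V(\cB_j)\le1/(Kp_n)$.
\end{condition}

\begin{condition}\label{c:X}
The images are independent copies of $\{X(s_1),\ldots,X(s_{p_n})\}$ for a process $X$ with the following properties.
\begin{enumerate}
\item[(4.1)] Its mean is zero.
\item[(4.2)] The eigenvalues of the covariance matrix of an image lie between constants $c_{\min}>0$ and $c_{\max}<\infty$.
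\item[(4.3)] For each $\epsilon>0$ there is $\delta>0$ such that, for all large $n$ and all $a\in\mathbb R^{p_n}$ with $p_n^{-1}\sum_j|a_j|>\epsilon$, the sum $S_a=p_n^{-1/2}\sum_ja_jX(s_j)$ satisfies $\pr(|S_a|>\delta)>\delta$.
\end{enumerate}
\end{condition}

KRS state (4.3) for vectors with $\max_j|a_j|<M$, for every finite $M$, and let $\delta$ depend on $M$. We call this the \emph{bounded form}. Their argument, however, needs one constant over a sieve whose supremum norm grows like $p_n^{1/(2d)}$. For Gaussian images, which are their example, (4.3) as stated here follows from (4.1) and (4.2), since $S_a$ is normal with variance at least $c_{\min}\epsilon^2$. By the Paley--Zygmund inequality, it follows likewise whenever $ES_a^4\le C(ES_a^2)^2$ with $C$ free of $a$ and $n$.

\begin{condition}\label{c:kernel}
For each $s\in\cB$, the function $t\mapsto\kappa(s-t)$ is $2\rho+2$ times continuously differentiable.
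\end{condition}

Under Condition~\ref{c:kernel}, $\tilde\beta$ has a version with paths in $\cC^\rho(\cB)$ \citep[Theorem~5]{GR}, and we use that version. Also, $\kappa$ is even, bounded and twice continuously differentiable near the origin, so
\begin{equation}\label{eq:incr}
\mathrm{var}\{\tilde\beta(s)-\tilde\beta(t)\}=2\{\kappa(0)-\kappa(s-t)\}\le C_\kappa|s-t|^2.
\end{equation}

The last condition is not listed by KRS. It supplies the hypothesis of the Gaussian support theorem that they invoke.

\begin{condition}\label{c:dense}
The span of the functions $\kappa(\cdot-t)$, $t\in\cB$, is uniformly dense in the continuous functions on $\cB$.
\end{condition}

This is known to hold when the support of the spectral measure $m$ of $\kappa$ has an interior point \citep{MXZ}. Indeed, a signed measure $\nu$ on $\cB$ that annihilates the span has $\int|\hat\nu|^2dm=0$. Its analytic Fourier transform $\hat\nu$ then vanishes on an open set, and so $\nu=0$. This covers the squared exponential and Mat\'ern kernels.

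\subsection{Large Support}\label{s:support}

We use the standard support theorem \citep[Theorem~4]{GR}: a centered Gaussian process on $\cB$ with continuous paths and covariance gives positive probability to every uniform ball whose center lies in the uniformly closed span of its covariance sections.

\begin{theorem}\label{thm:support}
(Large Support) Under Conditions \ref{c:kernel} and \ref{c:dense}, every continuous $\beta_0$ satisfies
\begin{equation}\label{eq:support}
\Pi(\|\beta-\beta_0\|_\infty<\eta)>0\qquad\text{for all }\eta>0.
\end{equation}
\end{theorem}

\begin{proof}
The function $f=\beta_0+\lambda\beta_0/\max(|\beta_0|,\eta/2)$ is continuous. Where $|\beta_0|\ge\eta/2$ we have $g_\lambda(f)=\beta_0$, and elsewhere $g_\lambda(f)$ lies between $0$ and $\beta_0$. Hence $\|g_\lambda(f)-\beta_0\|_\infty\le\eta/2$. By \eqref{eq:lip}, the event in \eqref{eq:support} contains $\{\|\tilde\beta-f\|_\infty<\eta/2\}$, which has positive probability.
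\end{proof}

\subsection{Posterior Consistency}

Three short lemmas lead to the main theorem.

\begin{lemma}\label{lem:denom}
(Marginal likelihood) Under Condition \ref{c:X} and \eqref{eq:support}, for every $c>0$,
\[
P^n_{\beta_0}\Big(\int L_n\,d\Pi<e^{-cn}\Big)\to0.
\]
\end{lemma}

\begin{lemma}\label{lem:disc}
(Discretization) Under Conditions \ref{c:p}--\ref{c:loc} and \ref{c:kernel}, for every $\epsilon>0$ there is $c>0$ such that, for all large $n$,
\[
\Pi\big(\|\beta-\beta_0\|_1\ge\epsilon,\ \|\beta-\beta_0\|_{1,n}\le K\epsilon/2\big)\le2e^{-cn}.
\]
\end{lemma}

\begin{lemma}\label{lem:test}
(A single test) Under Condition \ref{c:X}, for every $\epsilon>0$ there are $c>0$ and tests $\Psi_n$ such that, for all large $n$,
\[
E_{\beta_0}\Psi_n\le e^{-cn},\qquad\sup_{\beta:\ \|\beta-\beta_0\|_{1,n}>\epsilon}E_\beta(1-\Psi_n)\le e^{-cn}.
\]
\end{lemma}

The supremum in Lemma~\ref{lem:test} is over all functions, with no restriction on size or smoothness. This is why no entropy bound is required.

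\begin{theorem}\label{thm:main}
(Posterior Consistency) Assume Conditions \ref{c:p}--\ref{c:kernel}. Assume also Condition \ref{c:dense}, or merely its consequence \eqref{eq:support}. Then for every $\epsilon>0$,
\[
\Pi\big[\beta\in\Theta:\|\beta-\beta_0\|_1<\epsilon\mid D_n\big]\to1
\]
in $P^n_{\beta_0}$ probability as $n\to\infty$.
\end{theorem}

The lemmas and the theorem are proved in Appendix~1. The conclusion is exactly that of KRS. The next result accounts for the two differences in the hypotheses.

\begin{proposition}\label{prop}
The conclusion of Theorem \ref{thm:main} can fail in each of the following cases.
\begin{enumerate}
\item[(a)] Conditions \ref{c:p}--\ref{c:kernel} hold, but \eqref{eq:support} is not assumed.
\item[(b)] Conditions \ref{c:p}--\ref{c:dense} hold, but with (4.3) in its bounded form.
\end{enumerate}
\end{proposition}

From their Theorem~2, KRS deduce that the posterior probability of the correct sign at every point tends to one (their Theorem~3). The deduction interchanges two limits, and that probability is in fact zero. What does follow is recovery of the signs outside a set of small volume, after a further small threshold.

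\begin{theorem}\label{thm:sign}
(Posterior Signs) Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] For every $n$, $\Pi[\sgn\,\beta(s)=\sgn\,\beta_0(s)\text{ for all }s\in\cB\mid D_n]=0$.
\item[(b)] For every $\epsilon>0$ and all sufficiently small $\tau>0$, in $P^n_{\beta_0}$ probability,
\[
\Pi\big[\V\{s:\sgn\,g_\tau(\beta(s))\ne\sgn\,\beta_0(s)\}<\epsilon\mid D_n\big]\to1.
\]
\end{enumerate}
\end{theorem}

Proposition~\ref{prop} and Theorem~\ref{thm:sign} are proved in Appendix~2.

\section{Discussions}

When the error law is known, separation of $\beta$ from $\beta_0$ is visible in the distribution of a single residual, however rich the parameter space may be. The proof therefore uses less than Conditions 1--5 provide. It never uses the upper bound on $p_n$, and the lower bound can be relaxed to $p_n\ge M_0n^{d/2}$. For consistency in $L^1$, it is enough that $\beta_0$ be continuous and that the kernel satisfy \eqref{eq:incr}. The rest of Conditions~\ref{c:beta} and~\ref{c:kernel} serves only to place the posterior draws in $\Theta$.

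Two questions are left open. The first is the case of unknown $\sigma_0$, which lies outside the theorem of KRS. Our test does not extend to it directly, because a larger error variance also inflates the residuals. The second is whether Theorem~\ref{thm:sign}(b) holds with $\tau=0$, which $L^1$ consistency alone cannot decide.

\appendix
\section*{Appendix 1}

\subsection*{Proof of Lemma \ref{lem:denom}}
\begin{proof}
Fix $0<\eta<1$. By (4.1) and (4.2), $Eu_i(\beta)^2\le c_{\max}\sigma_0^{-2}\|\beta-\beta_0\|_\infty^2$. So there is a uniform ball $U$ about $\beta_0$, not depending on $n$, on which $Eu_i(\beta)^2\le\eta^2$. For $\beta\in U$, \eqref{eq:post} gives $E_{\beta_0}|\log L_n(\beta)|\le n(\eta+\eta^2/2)\le2n\eta$. We have $\Pi(U)>0$ by \eqref{eq:support}, and Jensen's inequality yields
\[
\log\int L_n\,d\Pi\ \ge\ \log\Pi(U)-\frac1{\Pi(U)}\int_U|\log L_n|\,d\Pi.
\]
For large $n$, $\log\Pi(U)>-cn/2$. Markov's inequality then bounds the probability in the lemma by $4\eta/c$, and $\eta$ is arbitrary.
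\end{proof}

\subsection*{Proof of Lemma \ref{lem:disc}}
\begin{proof}
For $s\in\cB_j$ put $Z(s)=\tilde\beta(s)-\tilde\beta(s_j)$. By \eqref{eq:lip},
\[
|(\beta-\beta_0)(s)|\le|(\beta-\beta_0)(s_j)|+|Z(s)|+|\beta_0(s)-\beta_0(s_j)|.
\]
Integrate over $\cB$, using $\V(\cB_j)\le1/(Kp_n)$ and the uniform continuity of $\beta_0$. For large $n$ this gives
\[
\|\beta-\beta_0\|_1\le K^{-1}\|\beta-\beta_0\|_{1,n}+\|Z\|_1+\epsilon/4.
\]
The event in the lemma therefore implies $\|Z\|_1\ge\epsilon/4$. By \eqref{eq:incr} and Conditions~\ref{c:p} and~\ref{c:loc}, each $Z(s)$ is a centered normal variable of variance $O(p_n^{-2/d})\le C/n$, with $C$ free of $s$ and $n$. By Jensen's inequality,
\[
E\exp\Big\{\frac{n\|Z\|_1^2}{4C\,\V(\cB)^2}\Big\}\le\frac1{\V(\cB)}\int_{\cB}E\exp\Big\{\frac{nZ(s)^2}{4C}\Big\}\,ds\le\sqrt2.
\]
Markov's inequality gives the result with $c=\epsilon^2/\{64C\,\V(\cB)^2\}$.
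\end{proof}

\subsection*{Proof of Lemma \ref{lem:test}}
\begin{proof}
Let $G(u)=\pr(|u+\xi_1|>1)$ and let $\varphi$ be the standard normal density. The function $G$ is even, and $G'(u)=\varphi(u-1)-\varphi(u+1)>0$ for $u>0$. Take $\delta$ from (4.3), put $\gamma=\delta\{G(\delta/\sigma_0)-G(0)\}/2>0$, and define
\[
\Psi_n=I\Big[\frac1n\sum_{i=1}^nI[\,|e_i|>1\,]>G(0)+\gamma\Big].
\]
Under $P^n_\beta$ the inner indicators are independent with common mean $EG\{u_1(\beta)\}$. This mean is $G(0)$ when $\beta=\beta_0$. When $\|\beta-\beta_0\|_{1,n}>\epsilon$, (4.3) gives $\pr\{|u_1(\beta)|>\delta/\sigma_0\}>\delta$, so the mean is at least $G(0)+2\gamma$. Hoeffding's inequality bounds both error probabilities by $e^{-2\gamma^2n}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $A=\{\beta:\|\beta-\beta_0\|_1\ge\epsilon\}$. Apply Lemma~\ref{lem:disc} with $\epsilon$ and Lemma~\ref{lem:test} with $K\epsilon/2$, and let $c$ be the smaller of the two constants. By Fubini's theorem, and splitting $A$ according to whether $\|\beta-\beta_0\|_{1,n}>K\epsilon/2$, for large $n$ we have
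\[
E_{\beta_0}\Big\{(1-\Psi_n)\int_AL_n\,d\Pi\Big\}=\int_AE_\beta(1-\Psi_n)\,d\Pi(\beta)\le3e^{-cn}.
\]
Hence, by \eqref{eq:post} and Lemma~\ref{lem:denom},
\[
E_{\beta_0}\Pi(A\mid D_n)\le E_{\beta_0}\Psi_n+P^n_{\beta_0}\Big(\int L_n\,d\Pi<e^{-cn/2}\Big)+3e^{-cn/2}\to0.
\]

It remains to check membership in $\Theta$. We may assume that $\epsilon$ is smaller than the integrals of both the positive and the negative part of $\beta_0$. Then any $\beta=g_\lambda(\tilde\beta)$ outside $A$ takes both signs. Its sets $\cR_{\pm1}=\{\pm\tilde\beta>\lambda\}$ have disjoint closures, on which $\beta=\tilde\beta\mp\lambda$ is of class $\cC^\rho$. As $\cB$ is connected, $\tilde\beta$ vanishes at some point, and that point lies in neither closure. Thus $\beta\in\Theta$.
\end{proof}

\section*{Appendix 2}

\subsection*{Proof of Proposition \ref{prop}}
\begin{proof}
Take $\cB=[0,1]$, so that $\rho=1$, and let $\lambda=\sigma_0=1$, $\alpha_0=0$ and $p_n=n$. Put $s_j=(j-\theta)/n$ with $\theta\in(0,1)$ irrational. Conditions~\ref{c:p} and~\ref{c:loc} hold. Different values of $n$ have disjoint sets of locations, so any choice of image laws, one for each $n$, is realized by a single process $X$.

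(a) Take independent standard normal pixels and $\kappa\equiv1$. The prior and posterior live on the constant functions, and every $\beta_0\in\Theta$ is at a positive $L^1$ distance from these.

(b) We hide a shrinking part of the image from the data, and find a truth for which the posterior extrapolates badly there. Steps 1 and 2 adapt the arguments of \citet{Doob} and \citet{Freedman}, respectively. Take $\kappa(t)=e^{-t^2/2}$, which satisfies Conditions~\ref{c:kernel} and~\ref{c:dense}. With independent standard normal $z_l$, we can write
\[
\tilde\beta(s)=e^{-s^2/2}\sum_{l\ge0}z_ls^l/\sqrt{l!},
\]
which is almost surely an entire function. Its law $\mu$ charges every non-empty open subset of the Banach space $\cC^1[0,1]$. Indeed, polynomials times $e^{-s^2/2}$ are dense in that space, and the tail of the series is independent of the head and tends to zero in $\cC^1$.

For $k\ge2$, let \emph{design $k$} have independent standard normal pixels for $s_j\le1-1/k$ and zero pixels elsewhere. Put $F=\{\beta:\beta(0)>0,\ \|\beta\|_1>2\}$, and let $T_{n,k}(f)=E_{g_1(f)}\Pi(F\mid D_n)$ under design $k$. This quantity depends only on the restriction of $f$ to $[0,1-1/k]$. It is continuous in $f$ by Scheff\'e's lemma.

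\emph{Step 1.} We claim that, for each fixed $k$,
\begin{equation}\label{eq:doob}
\int_{\{f:\,g_1(f)\in F\}}\{1-T_{n,k}(f)\}\,d\mu(f)\to0.
\end{equation}
Draw $\beta$ from the prior and then the data under design $k$. For $t\le1-1/k$ let
\[
J_t=\int_0^t\beta(s)\,ds,\qquad\hat J_t=n^{-3/2}\sum_{i=1}^nY_i\sum_{j:\,s_j\le t}X_{i,j}.
\]
Given $\beta$, the mean of $\hat J_t$ is $n^{-1}\sum_{s_j\le t}\beta(s_j)$ and its variance is at most $3(1+\|\beta\|_\infty^2)/n$. So $\hat J_t\to J_t$ in probability. On $\{\beta(0)>0\}$ we have $\tilde\beta=\beta+1$ near $0$, so the $J_t$ determine, measurably, the Taylor series of $\tilde\beta$ and hence all of $\beta$. Thus $I[\beta\in F]$ is measurable with respect to the $J_t$. It can therefore be approximated in $L^2$ by bounded continuous functions of finitely many $J_t$, and so, as $n\to\infty$, by functions of $D_n$. The best such approximation is $\Pi(F\mid D_n)$. Hence $\Pi(F\mid D_n)\to I[\beta\in F]$ in $L^2$, which gives \eqref{eq:doob}.

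\emph{Step 2.} Consider the open set
\[
O=\{f\in\cC^1[0,1]:f(0)>1,\ f(1)<-1,\ \|f\|_\infty<2\}.
\]
Every $f\in O$ has $g_1(f)\in\Theta$ and $\|g_1(f)\|_1<1$. The sets
\[
O_{k,N}=\{f\in O:T_{n,k}(f)>1/2\text{ for some }n\ge N\}
\]
are open, and we show that they are dense in $O$. Let $U\subset O$ be open and non-empty. Choose $b\in\cC^1[0,1]$ that vanishes on $[0,1-1/k]$ and has $\|b\|_1>5$. Then $g_1(f+b)\in F$ for all $f\in U$, and $\mu(U+b)>0$. By \eqref{eq:doob}, some $f\in U$ and $n\ge N$ satisfy $T_{n,k}(f)=T_{n,k}(f+b)>1/2$.

Baire's theorem now gives an $f_0$ that lies in every $O_{k,N}$. Put $\beta_0=g_1(f_0)$, and choose $2\le n_2<n_3<\cdots$ with $T_{n_k,k}(f_0)>1/2$.

\emph{Step 3.} For $n=n_k$ use design $k$, but replace each zero pixel by an independent variable that equals $\pm n^2$ with probability $n^{-4}/2$ each and is zero otherwise. For all other $n$ use independent standard normal pixels. The images have mean zero and identity covariance, so (4.1) and (4.2) hold.

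To check the bounded form of (4.3), fix $\epsilon$ and $M$, and suppose $\max_j|a_j|<M$ and $n^{-1}\sum_j|a_j|>\epsilon$. For large $n$ the fraction of non-normal pixels is below $\epsilon/(2M)$. By the Cauchy--Schwarz inequality, $S_a$ then has an independent normal summand of variance at least $\epsilon^2/4$. Its density is thus at most $1/\epsilon$, and $\pr(|S_a|>\delta)\ge1-2\delta/\epsilon$. For each of the finitely many remaining $n$, some $|a_j|$ exceeds $\epsilon$, and symmetry gives
\[
\pr(|S_a|>\epsilon n^{-1/2})\ge\tfrac12\pr\{|X(s_j)|\ge1\}\ge n^{-4}/8.
\]
So one $\delta=\delta(\epsilon,M)$ works for all $n$.

Finally, at $n=n_k$ all the replaced pixels in the sample are zero with probability at least $1-n^{-2}$. Given this event, the data are distributed as under design $k$. Since \eqref{eq:post} does not involve the law of the images,
\[
E_{\beta_0}\Pi(F\mid D_{n_k})\ge(1-n_k^{-2})\,T_{n_k,k}(f_0)\ge3/8.
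\]
Every $\beta\in F$ has $\|\beta-\beta_0\|_1>1$, so the posterior is inconsistent.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sign}}
\begin{proof}
(a) The set $\cR_1=\{\beta_0>0\}$ is a non-empty proper open subset of the connected set $\cB$. It therefore has a boundary point $s^*$, and $\beta_0(s^*)=0$. If the signs agree everywhere, then $\tilde\beta>\lambda$ on $\cR_1$ and $|\tilde\beta(s^*)|\le\lambda$. By continuity, $\tilde\beta(s^*)=\lambda$. This event has prior probability zero, and so has posterior probability zero by \eqref{eq:post}.

(b) The signs of $g_\tau(\beta)$ and $\beta_0$ can differ only where $0<|\beta_0|\le2\tau$ or $|\beta-\beta_0|>\tau$. The first set has volume below $\epsilon/2$ for small $\tau$. The second has volume at most $\|\beta-\beta_0\|_1/\tau$. Apply Theorem~\ref{thm:main} with $\tau\epsilon/2$ in place of $\epsilon$.
\end{proof}

\end{document}
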